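# On Lattices and Maximum Entropy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy sampling places sensors so as to maximize the log-determinant of a kernel matrix. For Gaussian RBF kernels, we ask whether the best placement over a large region, at one sensor per unit volume, is a lattice. The answer depends on the bandwidth parameter $\gamma$. If $\gamma\le 1/200$, then no lattice is optimal in any dimension $d\ge2$. As $\gamma\to0$, any optimal periodic design needs polynomially many sensors per period. In the plane, the best design with $m$ sensors per period loses $\Theta(m^{-3/2}/\gamma)$ per sensor, up to an additive constant. In contrast, for all large $\gamma$, the hexagonal, $E_8$ and Leech lattices are exactly optimal among all designs.

## 1. Introduction

Suppose that a large field has to be monitored with a fixed number of sensors per unit area. The usual layout is a grid, preferably hexagonal. If the field is modeled as a Gaussian process, a standard measure of a layout is the entropy of its readings (Shewry & Wynn, 1987). Does the grid maximize it?

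Sharma et al. (2015) study this objective for the kernel $\exp(-\gamma\|x-y\|^2)$. They compare greedy selection with the optimum through the off-diagonal row lengths of the kernel matrix, which they bound by a packing argument independently of the number of points. Their experiments show a steep change of behavior as $\gamma$ varies. What the optimum looks like, and whether it changes with $\gamma$, is left unexamined.

The row lengths suggest an answer. At a given density, the hexagonal, $E_8$ and Leech lattices minimize the mean squared row length at *every* bandwidth (Cohn et al., 2022; OpenAI, 2026). We show that this prediction is right for narrow kernels and wrong for wide ones.

### 1.1. Our results

We normalize the density to one. At density $\rho$, replace $\gamma$ by $\gamma\rho^{-2/d}$, so that widening the kernel is the same as sampling more densely.

- **No lattice is optimal for wide kernels** (Theorem 4). For $d\ge2$ and $\gamma\le1/200$, every lattice is improved by moving a sparse set of its sensors. The threshold does not depend on $d$.
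- **Optimal designs cannot have short periods** (Theorem 5). In the plane, an optimal periodic design has $\Omega((\gamma\log(1/\gamma))^{-4/3})$ sensors per period as $\gamma\to0$.
- **The price of periodicity** (Theorem 6). With $m$ sensors per period, the least possible loss per sensor is $\Theta(m^{-(d+1)/d}/\gamma)$, up to an additive constant. For $d\equiv1\pmod 4$ our lower bound is weaker.
- **Lattices are exactly optimal for narrow kernels** (Theorem 9). For $d=2,8,24$ and large $\gamma$, the densest lattice is optimal among all designs, and it is the only optimal periodic design.

The reason for the failure is simple. When the kernel is wide, the reading at a lattice site is predicted by the other sensors far more accurately than the field between the sites is predicted by all of them.

### 1.2. Related work

Johnson et al. (1990) showed that, for a fixed number of points, maximum entropy designs tend to maximin distance designs as correlations vanish. This limit does not identify the optimum at any finite $\gamma$. Künsch et al. (2005) found the asymptotically best lattices for interpolation error at low and high sampling rates, comparing lattices with each other. The universal optimality theorems cited above allow arbitrary competitors, but they concern sums over pairs, and entropy is not such a sum. We know of no earlier result deciding whether a lattice maximizes entropy for this kernel in a dimension $d\ge2$.

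Several of our tools come from elsewhere. Exchanging design points is classical (Fedorov, 1972). Our lattice point estimates use the Fourier method of Kendall (1948). The lower bound follows its use for spectral band overlap by Dahlberg & Trubowitz (1982) and Parnovski & Sobolev (2001), where $d\equiv1\pmod4$ is also exceptional. The upper bound follows Brandolini et al. (2015). For narrow kernels, we adopt the separation of defects from elastic strain of Theil (2006). We combine it with the auxiliary functions of Viazovska (2017) and Cohn et al. (2017), the uniqueness argument of Cohn & Elkies (2003), and the rigidity results of Cohn et al. (2011).

### 1.3. Outline

Section 2 defines entropy per sensor and gives its spectral form. Section 3 gives a test that every optimal periodic design must pass. Sections 4 and 5 treat wide and narrow kernels. In each, the theorems come first and their supporting lemmas follow.

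## 2. Periodic designs and their properties

Throughout, $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ unless stated otherwise.

Let $Y$ be the centered Gaussian field on $\mathbb R^d$ with covariance $X[x,y]=e^{-\gamma\|x-y\|^2}$. The entropy of a finite set is $f(S)=\log\det X[S,S]$, so that
$$f(S\cup\{x\})-f(S)=\log\operatorname{Var}(Y_x\mid Y_S).$$

**Definition 1.** Let $Q_N=[0,N)^d$. The *optimal entropy per sensor* $h^*$ is the supremum of $\limsup_N f(S_N)/N^d$ over all sequences $S_N\subset Q_N$ with $|S_N|/N^d\to1$.

**Definition 2.** A *periodic design with $m$ sensors per period* is a set $P=\{a_1,\dots,a_m\}+L$, where $L$ is a lattice of covolume $m$ and the $a_j$ are distinct modulo $L$. Its entropy per sensor is $h(P)=\lim_N f(P\cap Q_N)/N^d$. It is *optimal* if $h(P)=h^*$.

The kernel has spectral density
$$p(\eta)=(b/\pi)^{d/2}e^{-b\|\eta\|^2},\qquad b=\pi^2/\gamma .$$
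Let $L^*$ be the dual lattice, and let $\mathbb E$ and $\Pr$ refer to a uniform $\xi\in\mathbb R^d/L^*$. We often use the identity $\mathbb E\sum_{\eta\in\xi+L^*}g(\eta)=m\int g$. Define unit vectors $u_\eta=m^{-1/2}(e^{-2\pi i\eta\cdot a_j})_{j\le m}$ and matrices
$$\Theta(\xi)=\sum_{\eta\in\xi+L^*}p(\eta)\,u_\eta u_\eta^* .$$

**Proposition 1** (Szegő's formula). The operator $X[P,P]$ is bounded and invertible on $\ell^2(P)$, and $h(P)=\frac1m\mathbb E\log\det\Theta(\xi)$.

*Proof.* For finitely supported $w$, put $\hat w_j(\xi)=\sum_{\ell\in L}w_{a_j+\ell}e^{2\pi i\xi\cdot\ell}$. Then $\|w\|^2=\mathbb E\|\hat w\|^2$ and
$$w^*Xw=\int p(\eta)\Big|\sum_xw_xe^{2\pi i\eta\cdot x}\Big|^2d\eta=\mathbb E\,\hat w^*\Theta\hat w .$$
The matrix $\Theta$ is smooth in $\xi$. It is positive definite, because a nonzero measure on $\mathbb R^d/L$ has a nonzero Fourier coefficient. Hence all $X[S,S]$ with $S\subseteq P$ have their spectra in one compact interval $I\subset(0,\infty)$.

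For $S=P\cap Q_N$, summability of the kernel gives $N^{-d}\operatorname{tr}X[S,S]^k\to\frac1m\mathbb E\operatorname{tr}\Theta^k$ for each $k$. Now approximate $\log$ uniformly on $I$ by polynomials. □

List $\xi+L^*$ as $\eta_1,\eta_2,\dots$ by increasing norm. Let $\Omega$ be the set of $\eta\in\mathbb R^d$ that are among the $m$ shortest vectors of their coset. It has volume one, and for $m=1$ it is the Voronoi cell of $L^*$. Let $B_0$ be the centered ball of volume one and $t_0$ its radius. Finally, put $G(t)=\int_{\|\eta\|\ge t}p$.

## 3. The exchange test

For a periodic design $P$, let
$$v_-=\min_{a\in P}\operatorname{Var}(Y_a\mid Y_{P\setminus\{a\}}),\qquad v_+=\sup_{z\in\mathbb R^d}\operatorname{Var}(Y_z\mid Y_P).$$

**Proposition 2.** If $v_+>v_-$, then $P$ is not optimal.

*Proof.* Choose $a,z,\alpha,\alpha'$ with
$$\operatorname{Var}(Y_a\mid Y_{P\setminus\{a\}})<\alpha<\alpha'<\operatorname{Var}(Y_z\mid Y_P).$$
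For some $R$, the other sensors in the ball $B(a,R)$ already reduce the variance of $Y_a$ below $\alpha$.

For $t\in L$, let $K(t)=\operatorname{Cov}(Y_z,Y_{z+t}\mid Y_P)$. These are the Fourier coefficients of a smooth function, namely the Schur complement of $\Theta$ in the corresponding matrix for $P\cup(z+L)$. So they are summable. Choose $n$ such that all nonzero vectors of $nL$ are longer than $R$ and $\sum_{t\in nL\setminus\{0\}}|K(t)|<K(0)-\alpha'$.

Let $T$ consist of the $t\in nL$ with $B(a+t,R)\subset Q_N$ and $z+t\in Q_N$. Deleting $a+T$ from $P\cap Q_N$ changes $f$ by at least $-|T|\log\alpha$. Then adding $z+T$ changes $f$ by at least $\log\det(K(t-t'))_{t,t'\in T}$, which is at least $|T|\log\alpha'$ by diagonal dominance. The number of sensors is unchanged, and $|T|/N^d$ has a positive limit. □

**Proposition 3.** For every $t>0$,
$$v_-\le\frac{m^2\,G(t)}{\Pr(\|\eta_m\|\ge t)^2},\qquad v_+\ge\int_{\mathbb R^d\setminus\Omega}p\ \ge\ G(t_0).$$

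*Proof.* The reciprocal of $\operatorname{Var}(Y_{a_j}\mid Y_{P\setminus\{a_j\}})$ is a diagonal entry of $X[P,P]^{-1}$, namely $\mathbb E(\Theta^{-1})_{jj}$. Hence
$$1/v_-\ge\tfrac1m\mathbb E\operatorname{tr}\Theta^{-1}\ge\tfrac1m\mathbb E\,\lambda_{\min}(\Theta)^{-1}.$$
Testing on a vector orthogonal to $u_{\eta_1},\dots,u_{\eta_{m-1}}$ gives $\lambda_{\min}(\Theta)\le\sum_{i\ge m}p(\eta_i)$. So the event $A=\{\|\eta_m\|\ge t\}$ satisfies $\mathbb E[\lambda_{\min}1_A]\le mG(t)$. The first claim follows from $\Pr(A)^2\le\mathbb E[\lambda_{\min}^{-1}]\,\mathbb E[\lambda_{\min}1_A]$.

For the second, let $y_z=(\sqrt{p(\eta)}\,e^{2\pi i\eta\cdot z})_{\eta\in\xi+L^*}$, and let $\Pi$ project onto the span of $y_{a_1},\dots,y_{a_m}$. The computation in Proposition 1 gives
$$\operatorname{Var}(Y_z\mid Y_P)\ge\tfrac1m\mathbb E\|(I-\Pi)y_z\|^2 .$$
The average of $y_zy_z^*$ over $z\in\mathbb R^d/L$ is the diagonal matrix with entries $p(\eta)$. Since $\Pi$ has rank $m$, the average of $\|(I-\Pi)y_z\|^2$ is at least $\sum_{i>m}p(\eta_i)$. This gives $v_+\ge\int_{\mathbb R^d\setminus\Omega}p$. The last inequality holds because $p$ decreases radially and $\Omega$ has volume one. □

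## 4. Maximum entropy for wide kernels

**Theorem 4.** Let $d\ge2$ and $\gamma\le1/200$. Every lattice of covolume one satisfies $v_+\ge e^{d/(30\gamma)}\,v_-$. In particular, no lattice is optimal.

*Proof.* Let $\varrho$ and $R$ be the packing and covering radii of $L^*$, and let $z$ be a vertex of $\Omega$ with $\|z\|=R$. At least $d+1\ge3$ points of $L^*$ lie at distance $R$ from $z$. Two of them are within $\sqrt3R$ of each other, so $\varrho\le\frac{\sqrt3}{2}R$.

Also $1\le\operatorname{vol}B(0,R)\le(2\pi eR^2/d)^{d/2}$, so $R^2\ge d/17.1$. Since $b\ge200\pi^2$, we have $R\sqrt b\ge15$.

The complement of $\Omega$ contains a half-space at distance $\varrho$ from the origin. By Proposition 3,
$$v_+\ge\frac1{\sqrt\pi}\int_{\varrho\sqrt b}^\infty e^{-s^2}ds\ge\frac{0.15}{\sqrt\pi}\,e^{-(\varrho\sqrt b+0.15)^2}\ge e^{-0.77bR^2-2.5}.$$

By convexity, $\Omega$ contains $0.99z+0.01\Omega$. This set has volume $100^{-d}$, and its points have norm at least $0.98R$. Proposition 3 and the bound $G(t)\le(b/\pi)^{d/2}e^{-(b-\pi)t^2}$ give
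$$v_-\le100^{2d}(b/\pi)^{d/2}e^{-0.958bR^2}.$$
Therefore
$$\log(v_+/v_-)\ge d\left(0.0109\,b-\tfrac12\log(b/\pi)-10.5\right).$$
At $b=200\pi^2$, the bracket exceeds $7.7$, while $b/(30\pi^2)<6.7$. Their difference increases for larger $b$. Proposition 2 completes the proof. □

The same test applies to longer periods. Put
$$\beta=\begin{cases}(d+1)/d,& d\not\equiv1\pmod4,\\ (d+3)/d,& d\equiv1\pmod 4.\end{cases}$$
Let $n_t(\xi)$ count the points of $\xi+L^*$ of norm at most $t$, and define
$$Z_t=n_t/m-(t/t_0)^d,\qquad \Delta_t=|1-(t/t_0)^d| .$$
Note that $\mathbb EZ_t=0$.

**Theorem 5.** If a periodic design with $m$ sensors per period is optimal, then $m^{\beta/2}\log(2m)\ge c/\gamma$.

*Proof.* Take $t=t_0+\epsilon$, where $\epsilon=c'm^{-\beta/2}$ and $c'$ is small. By Lemma 7(a) below,
$$\Pr(\|\eta_m\|\ge t)\ge\mathbb E(1-n_t/m)_+\ge\tfrac12\mathbb E|Z_t|-\Delta_t\ge\epsilon .$$
Rescaling the integral defining $G(t)$ gives $G(t)\le(t/t_0)^de^{-b(t^2-t_0^2)}G(t_0)$. Propositions 2 and 3 now yield
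$$G(t_0)\le v_+\le v_-\le 2^dm^2\epsilon^{-2}e^{-2bt_0\epsilon}\,G(t_0).$$
Thus $b\epsilon\le C\log(2m)$. □

Let $h_m$ be the supremum of $h(P)$ over designs with $m$ sensors per period.

**Theorem 6.** For all $\gamma\le1$ and $m\ge1$,
$$\frac{c\,m^{-\beta}}{\gamma}-C\ \le\ h^*-h_m\ \le\ \frac{C\,m^{-(d+1)/d}}{\gamma}+C .$$

*Proof.* Define the excess second moment
$$D(L)=\int_\Omega\|\eta\|^2-\int_{B_0}\|\eta\|^2 .$$
Since $\sum_{i\le m}\|\eta_i\|^2=\int_0^\infty(m-n_t)_+\,2t\,dt$, we have
$$D(L)=\int_0^\infty\mathbb E(\pm Z_t-\Delta_t)_+\,2t\,dt,$$
with the plus sign for $t<t_0$ and the minus sign for $t>t_0$.

The expectation is at least $\frac12\mathbb E|Z_t|-\Delta_t$. Integrating over $[t_0,t_0+c'm^{-\beta/2}]$ and using Lemma 7(a), we get $D(L)\ge cm^{-\beta}$ for every $L$.

Now take $L=m^{1/d}\mathbb Z^d$. The expectation vanishes for $t>t_0+\sqrt d$, where $n_t\ge m$. For smaller $t$, Lemma 7(b) bounds it by $\min(\sigma,\sigma^q\Delta_t^{1-q})$, where $\sigma=Cm^{-(d+1)/(2d)}$. Since $q>2$ and $\Delta_t\ge|t-t_0|/t_0$, integration gives $D(L)\le C\sigma^2$.

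Letting $m\to\infty$ in Lemma 8(b), and using Lemma 8(c), shows that $|h^*-\int_{B_0}\log p|\le C$. The theorem now follows from Lemma 8(a,b) and the two bounds on $D(L)$. □

For a fixed lattice, Lemma 8(a) and $\Theta\ge p(\eta_1)$ show that the loss is $\pi^2D(L)/\gamma+O(1)$. The leading term is about $0.012/\gamma$ for the hexagonal grid and $0.074/\gamma$ for the square grid.

### 4.1. Lattice points in shifted balls

**Lemma 7.**

(a) For every $L$ of covolume $m$ and every $t\in[t_0,2t_0]$, we have $\mathbb E|Z_t|\ge cm^{-\beta/2}$.

(b) There is $q=q(d)>2$ such that, for $L=m^{1/d}\mathbb Z^d$ and $t\le t_0+\sqrt d$, we have $\|Z_t\|_q\le Cm^{-(d+1)/(2d)}$.

*Proof.* The Fourier coefficient of $Z_t$ at $\ell\in L\setminus\{0\}$ is $(t/\|\ell\|)^{d/2}J_{d/2}(2\pi t\|\ell\|)$. Its modulus is at most $C\|\ell\|^{-(d+1)/2}$. The Hausdorff–Young inequality gives (b) for any fixed $2<q<2d/(d-1)$.

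For (a), Hankel's expansion gives
$$J_{d/2}(z)=\sqrt{\tfrac2{\pi z}}\big(\cos\chi(z)+O(z^{-2})\big),\qquad \chi(z)=z-\tfrac{(d+1)\pi}4+\tfrac{d^2-1}{8z}.$$
By the addition formula,
$$2|\cos\chi(z)|+|\cos\chi(2z)|\ge|\cos(2\chi(z)-\chi(2z))|=\Big|\cos\Big(\tfrac{(d+1)\pi}4-\tfrac{3(d^2-1)}{16z}\Big)\Big| .$$
For large $z$, the right side is at least $c$ if $d\not\equiv1\pmod4$, and at least $c/z$ otherwise.

By Minkowski's theorem, $L$ has a nonzero vector of length at most $2t_0m^{1/d}$. Fix a large constant $K$. Some multiple $\ell$ of this vector has length between $Km^{1/d}$ and $(K+2t_0)m^{1/d}$. The coefficient at $\ell$ or at $2\ell$ then has modulus at least $cm^{-\beta/2}$, and this bounds $\mathbb E|Z_t|$ from below. □

### 4.2. Entropy and second moments

**Lemma 8.** Let $\gamma\le1$ and $H=\int_{B_0}\log p$.

(a) Every design with period lattice $L$ has $h(P)\le H-(b-\pi)D(L)+C$.

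(b) Some design with period lattice $L=m^{1/d}\mathbb Z^d$ has $h(P)\ge H-bD(L)-C$.

(c) $h^*\le H+C$.

*Proof.* By the Cauchy–Binet formula,
$$\det\Theta(\xi)=\sum_{J\subset\xi+L^*,\ |J|=m}\big|\det(u_\eta)_{\eta\in J}\big|^2\prod_{\eta\in J}p(\eta).\tag{1}$$

(a) Each determinant on the right has modulus at most one, by Hadamard's inequality. So
$$\det\Theta\le(b/\pi)^{dm/2}\,e^{-(b-\pi)\sum_{i\le m}\|\eta_i\|^2}\,\frac1{m!}\Big(\sum_\eta e^{-\pi\|\eta\|^2}\Big)^m .$$
The last sum has mean $m$. Jensen's inequality and $m^m/m!\le e^m$ give
$$h(P)\le\tfrac d2\log(b/\pi)-(b-\pi)\int_\Omega\|\eta\|^2+1,$$
which is (a).

(b) Take $\xi\in[0,m^{-1/d})^d$. List the vectors $\eta_1-\xi,\dots,\eta_m-\xi$ of $L^*$ by increasing norm as $k_1,\dots,k_m$. Comparing volumes shows that, for every $\xi$, the list begins with all vectors of $L^*$ of norm less than $t_0-2\sqrt d\,m^{-1/d}$. There are $m_0\ge m-Cm^{1-1/d}$ of these.

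Put $V_n=\det(e^{-2\pi ik_i\cdot a_j})_{i,j\le n}$. The mean of $|V_{m_0}|^2$ over all placements is $m_0!$, so we can fix $a_1,\dots,a_{m_0}$ with $|V_{m_0}|^2\ge m_0!$. Choose the remaining points independently and uniformly modulo $L$.

As a function of $a_n$, the determinant $V_n$ is a trigonometric polynomial with frequencies $-k_1,\dots,-k_n$. The last is a vertex of their convex hull, since it has the largest norm, and its coefficient is $V_{n-1}$. Apply Jensen's formula along a circle subgroup on which this frequency is the unique highest one. It shows that the mean of $\log|V_n|$ over $a_n$ is at least $\log|V_{n-1}|$.

By induction and Fubini's theorem, some placement has
$$\mathbb E\log|V_m|^2\ge\log m_0!\ge m\log m-Cm .$$
Keeping only the term $J=\{\eta_1,\dots,\eta_m\}$ in (1) proves (b).

(c) Let $S\subset Q_N$ have $n=(1+o(1))N^d$ points. Periodizing the kernel with period $N'=N+\sqrt N$ changes $X[S,S]$ by a matrix of norm $\epsilon_N\to0$. By Poisson summation, there are unit vectors $u_k\in\mathbb C^n$ with
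$$X[S,S]\preceq\epsilon_NI+\sum_{k\in\mathbb Z^d/N'}\frac{n}{N'^d}\,p(k)\,u_ku_k^* .$$
The right side is a sum of rank-one projections with weights $w_i\ge0$. As in (a), its determinant is at most the $n$-th elementary symmetric function of the weights. This is at most $\lambda^{-n}\prod_i(1+\lambda w_i)$ for any $\lambda>0$. Hence
$$h^*\le-\log\lambda+\int\log(1+\lambda p).$$
Choose $\lambda$ so that $\lambda p=1$ on the boundary of $B_0$. The bound becomes $H+\int\log\big(1+e^{-b|\|\eta\|^2-t_0^2|}\big)\,d\eta\le H+C$. □

## 5. Maximum entropy for narrow kernels

Let $d\in\{2,8,24\}$, and let $\Lambda$ be the hexagonal, $E_8$ or Leech lattice of covolume one. Let $r$ be its minimum distance and $\tau$ its number of minimal vectors. We use the following standard facts (Conway & Sloane, 1999).

- The minimal vectors generate $\Lambda$, and $\operatorname{Aut}\Lambda$ is transitive on them.
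- Squared norms in $\Lambda$ are multiples of $r^2/2$, and its covering radius is less than $r$.
- For $d=8,24$, every even unimodular lattice with no nonzero vector shorter than $r$ is congruent to $\Lambda$.

**Theorem 9.** There is $\gamma_d$ such that $h(\Lambda)=h^*$ for all $\gamma\ge\gamma_d$. For these $\gamma$, every optimal periodic design is congruent to $\Lambda$.

We fix a small $\delta>0$ and then a much smaller $\epsilon>0$, both depending only on $d$.

**Definition 3.** A set $S$ is *separated* if all its squared distances are at least $r^2-\epsilon$. A pair $e=\{x,y\}$ in such a set is a *bond* if its *strain* $s_e=\|x-y\|^2-r^2$ is at most $\epsilon$. Two sets are *$\delta$-close* on a ball if every point of either set in the ball is within $\delta$ of the other set. A point $x\in S$ is *regular* if it has exactly $\tau$ bonds and $S$ is $\delta$-close to a congruent copy of $\Lambda$ on $B(x,4r)$. Otherwise it is a *defect*.

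Write $\Sigma_0$ for the number of defects. Put $\Sigma_1=\sum_es_e$ and $\Sigma_2=\sum_es_e^2$, summing over bonds, and put $\phi=e^{-2\gamma r^2}$.

*Proof of Theorem 9.* First let $S\subset Q_N$ be separated. Lemmas 10 and 13 below give, for large $\gamma$,
$$N^d-|S|\ge\kappa\Sigma_1-C_0\Sigma_2+c_\epsilon\Sigma_0-o(N^d),\tag{2}$$
$$\Big|-f(S)-\phi\sum_ee^{-2\gamma s_e}-w|S|-\alpha\Sigma_1\Big|\le\phi\,(\Sigma_0+\Sigma_2).\tag{3}$$
Here $|w|,|\alpha|\le\phi$, and the positive constants $\kappa,C_0$ do not depend on $\epsilon$. We may therefore assume $\epsilon\le\kappa/(10C_0)$. Applying (3) to $\Lambda\cap Q_N$ shows that $-h(\Lambda)=\tau\phi/2+w=:e_0$.

We have $e^{-t}\ge1-t+\frac13\min(t^2,|t|)$ for all real $t$. So, for $\gamma\ge1/\epsilon$ and $|s|\le\epsilon$,
$$e^{-2\gamma s}\ge1-2\gamma s+\tfrac{2\gamma}{3\epsilon}s^2 .$$
There are at least $\tau(|S|-\Sigma_0)/2$ bonds. Put $\mu=(2\gamma\phi-\alpha)/\kappa$, which lies between $\gamma\phi/\kappa$ and $3\gamma\phi/\kappa$. Adding $\mu$ times (2) to the lower bound for $-f(S)$ from (3) cancels $\Sigma_1$ and gives
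$$-f(S)-e_0|S|+\mu(N^d-|S|)\ge\Big(\tfrac{2\gamma\phi}{3\epsilon}-\phi-\mu C_0\Big)\Sigma_2+(\mu c_\epsilon-C\phi)\Sigma_0-o(N^d).$$
For large $\gamma$, both coefficients on the right exceed $\phi$.

Now let $S\subset Q_N$ be arbitrary. As long as some pair has squared distance below $r^2-\epsilon$, delete one of its points. For large $\gamma$, each deletion raises $f$ by at least
$$-\log(1-e^{2\gamma\epsilon}\phi)\ge e^{2\gamma\epsilon}\phi\ge e_0+\mu+\phi .$$
Suppose that $j$ deletions are made and that $|S|=(1+o(1))N^d$. Applying the previous inequality to the remaining set, we get
$$f(S)\le h(\Lambda)N^d-\phi\,(j+\Sigma_0+\Sigma_2)+o(N^d).$$
This proves that $h(\Lambda)=h^*$.

In a periodic design, any close pair, defect or nonzero strain recurs with positive density. An optimal periodic design therefore has none of these. By Lemma 12 with $s=0$, it is congruent to $\Lambda$. □

### 5.1. The volume taken by defects

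**Lemma 10.** There are $\kappa,C_0>0$ such that, for every small $\epsilon$, inequality (2) holds with some $c_\epsilon>0$, uniformly over separated $S\subset Q_N$.

*Proof for $d=2$.* Center a disk of radius $r/\sqrt3$ at each point. Let $A(s)$ be the area common to two such disks at squared distance $r^2+s$. For $\Lambda$, the disks cover the plane with no triple overlap, so $\pi r^2/3-3A(0)=1$. Bonferroni's inequality for the area of the union gives
$$N^2-|S|\ge\frac12\sum_{x\in S}\Big[6A(0)-\sum_{y\ne x}A(\|x-y\|^2-r^2)\Big]-O(N).$$
We claim that the bracket is at least $\sum_{e\ni x}(A(0)-A(s_e))$, plus $A(0)-A(\epsilon)$ if $x$ has fewer than six bonds. This is clear if at most six other points lie within $2r/\sqrt3$ of $x$.

By the cosine rule, for small $\epsilon$, two such points subtend an angle of more than $51.3^\circ$ at $x$. The angle exceeds $52.5^\circ$ if one of them is within $1.1r$ of $x$. So the only other case is seven points, all farther than $1.1r$. The overlap area is convex in the distance, so each of them contributes less than $0.4A(0)$. The claim follows.

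Next, $A(0)-A(s)\ge\kappa s-C_0s^2$ with $\kappa=-A'(0)>0$. It remains to count defects. A planar set with minimum distance $r$, in which each point has six neighbors at distance $r$, is a copy of $\Lambda$. By compactness, for small $\epsilon$, every defect lies within a bounded distance of a point with fewer than six bonds. There are thus at least $c\Sigma_0$ such points.

*Proof for $d=8,24$.* Viazovska (2017) and Cohn et al. (2017) construct a radial Schwartz function $g$ with $g(0)=\hat g(0)=1$ and $\hat g\ge0$. It satisfies $g(x)\le0$ for $\|x\|\ge r$, with equality only if $\|x\|^2\in2\mathbb Z$, and it has a simple zero at radius $r$.

Choose a Schwartz function $\psi>0$ of integral one, with $\hat\psi$ supported in a ball of radius less than $r$ on which $\hat g\ge\frac12$. Then $\hat g\ge\frac12|\hat\psi|^2$. Put $\Psi_S(z)=\sum_{x\in S}\psi(z-x)$ and $\nu=\sum_{x\in S}\delta_x-1_{Q_N}dx$. Expanding both sides of $\iint g(x-y)\,d\nu\,d\nu\ge\frac12\|\psi*\nu\|_2^2$ gives
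$$N^d-|S|\ge-2\sum_{\{x,y\}\subset S}g(x-y)+\frac12\int_{Q_N}(\Psi_S-1)^2-o(N^d).$$
On a bond, $-2g\ge\kappa s_e-(C_0-1)s_e^2$ for suitable constants. So it suffices to prove
$$\Sigma_2+2\sum_{\text{other pairs}}|g(x-y)|+\frac12\int_{Q_N}(\Psi_S-1)^2\ \ge\ c_\epsilon\Sigma_0-o(N^d).$$
We claim that, for some $R$ depending on $\epsilon$, these three terms restricted to the ball of radius $R$ about any defect total at least $1/R$. Summing the claim over defects away from the boundary finishes the proof, since the balls have bounded overlap.

If the claim fails, take counterexamples with a defect at the origin and $R\to\infty$, and pass to a local limit $S_\infty$. All its squared distances are even integers, so it generates an even lattice $\Lambda'$. Also $\Psi_{S_\infty}\equiv1$, so $S_\infty$ has density one. Hence $\Lambda'$ is unimodular. It has no nonzero vector shorter than $r$, since otherwise its separated subsets would have density at most $1/2$. Thus $\Lambda'$ is congruent to $\Lambda$.

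By Poisson summation $\Psi_{\Lambda'}\equiv1$, and $\psi>0$ then forces $S_\infty=\Lambda'$. So the origin is regular in all sufficiently late counterexamples, a contradiction. □

### 5.2. Rigidity away from defects

Join two points of $\Lambda$ by an *edge* when their distance is $r$. Let $\Gamma_i$ be the ball of radius $i$ about the origin in this graph, and call $\Gamma_1$ the *star*.

**Lemma 11.** The star is infinitesimally rigid: a displacement preserving its edge lengths to first order is an infinitesimal rigid motion.

*Proof.* In the plane, the star is a chain of triangles joined along edges. Cohn et al. (2011, Corollary 3.4) prove the claim for the stars of $E_8$ and of $D_n$ with $n\ge4$.

For the Leech lattice, use the usual coordinates, in which minimal vectors have shapes $(\pm4^2,0^{22})$, $(\mp3,\pm1^{23})$ and $(\pm2^8,0^{16})$. Those of the first shape form a copy of the $D_{24}$ roots. After subtracting a rigid motion, the displacement vanishes on them and at the origin. It then vanishes at any vertex whose edges to such fixed vertices span $\mathbb R^{24}$.

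Up to a signed permutation, which preserves $D_{24}$, a vector of the second shape is $(3,1^{23})$. Its edges to $0$ and to the 23 vectors $4e_1+4e_i$ span $\mathbb R^{24}$.

Up to a sign change by a Golay codeword, a vector of the third shape is twice the indicator of an octad. It is adjacent to $4e_i+4e_j$ for $i,j$ in the octad, and to $\mathbf 1-4e_i$ for $i$ outside it. These vectors span $\mathbb R^{24}$, so the edges to them and to $0$ do too. □

We record three facts for use below.

- **(R1)** Any placement of the star sufficiently near the exact one is within $C\max_e|s_e|$ of a congruent copy. This follows from Lemma 11 and the inverse function theorem.
- **(R2)** The stars at adjacent lattice points share an affinely spanning set. Otherwise a single vertex of the star could be displaced, contradicting Lemma 11.
- **(R3)** If an isometry maps the star to within a small distance $t$ of $\Lambda$, then it differs from a symmetry of $\Lambda$ by at most $Ct(1+\|v\|)$ at each $v$. Indeed, rounding to $\Lambda$ preserves the star's distances exactly, since they come from a discrete set, and the star generates $\Lambda$.

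Let $E_R(x)$ be the number of defects in $B(x,R)$ plus the sum of $s_e^2$ over the bonds inside this ball. By separation, $\sum_xE_R(x)\le CR^d(\Sigma_0+\Sigma_2)$ for $R\ge1$.

**Lemma 12.** There is $K=K(d)$ with the following property. If $R\ge1$ and $s^2:=E_{KR}(x)\le K^{-4R}$, then $S$ is $K^Rs$-close to $T\Lambda$ on $B(x,R)$, for some isometry $T$ with $T0=x$. Moreover, any displacement $u$ of $\Gamma_i$ is within $K^i\max_e|ds_e(u)|$ of an infinitesimal rigid motion.

*Proof.* In $B(x,KR)$, all points are regular and all strains have modulus at most $s$. By regularity, every pair there at distance $r+O(\delta)$ is a bond. By (R1), there is $T$ with $T0=x$ that maps $\Gamma_1$ to within $Cs$ of $S$.

Suppose that $T(v+\Gamma_1)$ lies within $t$ of $S$, where $s\le t\le\delta$. Let $y\in S$ be the point near $Tv$. By regularity of $y$ and (R3), the sets $S$ and $T\Lambda$ are $O(\delta)$-close on $B(y,3r)$.

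Let $v'$ be adjacent to $v$. By (R1), the points of $S$ near $T(v'+\Gamma_1)$ are within $Cs$ of $T'(v'+\Gamma_1)$, for some isometry $T'$. By (R2), $T$ and $T'$ differ by at most $Ct$ on this star. So $T(v'+\Gamma_1)$ lies within $Ct$ of $S$.

After $O(R)$ such steps we reach all of $T\Lambda\cap B(x,R+2r)$, with error at most $K^Rs\le\delta$ if $K$ is large. Conversely, the balls $B(y,3r)$ cover $B(x,R)$, so by separation $S$ has no further points there. The last assertion follows by the same propagation from star to star, using Lemma 11 and (R2). □

### 5.3. Interactions beyond bonds

**Lemma 13.** For large $\gamma$, there are $w,\alpha$ with $|w|,|\alpha|\le\phi$ such that (3) holds for every finite separated $S$.

*Proof.* By separation, there is a constant $\gamma_0$ such that the off-diagonal row sums of $X[S,S]$ are at most $\frac12$ for $\gamma\ge\gamma_0$. Expanding the logarithm gives
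$$-f(S)=\sum_{x\in S}\sum_\omega\frac{(-1)^{|\omega|}}{|\omega|}e^{-\gamma q(\omega)} .$$
Here $\omega$ runs over closed walks from $x$ with $|\omega|\ge2$ nonzero steps, and $q(\omega)$ is the sum of the squared step lengths. The walks that cross one bond and return contribute $\phi\sum_ee^{-2\gamma s_e}$.

Assign every other walk to the *class* $j$ given by the integer nearest to $2q(\omega)/r^2$. Then $j\ge4$ and $q(\omega)\ge2r^2+\epsilon j/2$. For $j=4$, this holds because the walk crosses a pair that is not a bond. Walks of class $j$ from $x$ stay in $B(x,jr)$, and the row sum bound at $\gamma_0$ shows that there are at most $C^j$ of them. Let $W_j(x)$ be their contribution.

Write $b_j$ for any bound of the form $C^j\gamma^2e^{-\gamma\epsilon j/2}\phi$. Since $\sum_jb_j=o(\phi)$ as $\gamma\to\infty$, it suffices to find $w_j,\alpha_j$ of modulus at most $b_j$ with
$$\Big|\sum_xW_j(x)-w_j|S|-\alpha_j\Sigma_1\Big|\le b_j(\Sigma_0+\Sigma_2).\tag{4}$$

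*Linearization on the lattice.* Choose $\Gamma=\Gamma_i$, with $i=O(j)$, containing $\Lambda\cap B(0,2jr)$. For a placement $y$ of $\Gamma$, let $F(y)$ be the contribution of the class-$j$ lattice walks from $0$, evaluated at the positions $y$. Within distance $C^{-j}$ of the exact placement, $F$ and its first two derivatives are bounded by $b_j$. Let $w_j$ and $dF$ be its value and differential at the exact placement.

As $F$ is invariant under isometries, Lemma 12 gives $|dF(u)|\le b_j\max_e|ds_e(u)|$. By duality,
$$dF=\sum_{e\subset\Gamma}a_e\,ds_e,\qquad\sum_e|a_e|\le b_j .$$
Averaging over $\operatorname{Aut}\Lambda$, we may assume that the coefficients are invariant. Put $a_e=0$ for all other edges. By transitivity, $\alpha_j=\sum_{v\in\Lambda}a_{e-v}$ does not depend on the edge $e$.

*Transfer to $S$.* Put $R=4\operatorname{diam}\Gamma$ and $E(x)=E_{KR}(x)$. Call $x$ *flat* if $E(x)\le C_1^{-j}$, where $C_1$ is a large constant. At most $C^j(\Sigma_0+\Sigma_2)$ points are not flat, and each of them has $|W_j(x)-w_j|\le b_j$.

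For flat $x$, Lemma 12 gives a labeling $y_x$ of the points of $S$ near $x$ by lattice points. After an isometry, its displacement is at most $K^R\sqrt{E(x)}$. For large $C_1$, this labeling matches edges with bonds and preserves the classes of the walks involved. Taylor's theorem gives
$$\Big|W_j(x)-w_j-\sum_ea_es_{y_x(e)}\Big|\le b_jE(x).$$

Sum this over flat $x$. Consider a bond such that all points within $R$ of it are flat. By (R3), the labelings $y_x$ that map an edge of $\Gamma$ to this bond agree up to symmetries of $\Lambda$. Its total coefficient is therefore $\sum_va_{e-v}=\alpha_j$. There are at most $C^j(\Sigma_0+\Sigma_2)$ other bonds, and each contributes an error of at most $b_j$. This proves (4). □

## 6. Conclusion and Future Work

In dimensions 2, 8 and 24, the maximum entropy design changes structure with the bandwidth. The densest lattice is optimal for narrow kernels, while for wide kernels every design with a short period can be improved. The second statement holds in all dimensions $d\ge2$.

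We have not located the transition or shown that there is only one. The constant $1/200$ is not optimized, and $\gamma_d$ comes from compactness arguments. The bounds of Theorem 6 do not match when $d\equiv1\pmod4$. Our results concern noiseless readings, and it would be useful to know how much noise restores the optimality of a lattice. Finally, Theorem 5 leaves open whether, for small $\gamma$, any periodic design is optimal at all.
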